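\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\etr}{\operatorname{etr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{Limits and Design of Blind Signal Counting in Rayleigh Fading with More Primary User Signals than Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio with $n$ antennas collects $m\ge n$ samples of $k\ge n$ Gaussian primary user signals, through one unknown realization of an IID Rayleigh channel and in noise of unknown power. No noise subspace is left. We determine how accurately $k$ can nevertheless be estimated as $n\to\infty$. Let $\rho={\rm SNR}/(1+{\rm SNR})$. For signals of equal but unknown power, the relative error can be made to vanish if $k\ll\min\{n^3,(\rho^2nm)^{3/4}\}$ and, when $k\ge16n$, only then. If also $k/n\to\infty$, an explicit estimator is asymptotically Gaussian with variance $12\,(k/n+k^2/(\rho^2nm))^3$, and it is locally asymptotically minimax, constant included. If the powers are only known to lie in a given interval with a fixed endpoint ratio larger than one, and $k/n\to\infty$, the minimax relative error is instead a staircase. Between explicit thresholds it converges to a best polynomial approximation error, and it vanishes if and only if $k=n^{1+o(1)}$ and $\rho^2m\ge n^{1-o(1)}$. The converses rest on a Fisher information bound that accounts jointly for the randomness of the samples and of the channel.
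\end{abstract}

\section{Introduction}

A secondary user (SU) that shares a band with primary users (PUs) often needs to know how heavily the band is loaded. The number $k$ of PU signals also determines which detector the SU should run \cite{Ramirez}. Estimating $k$ with $n$ antennas is a classical problem. The standard solutions, from information theoretic criteria \cite{Wax} to their random matrix refinements \cite{Rao,Kritchman}, separate $k$ signal eigenvalues from $n-k$ noise eigenvalues. They therefore require $k<n$.

Morales-Jimenez, Louie, McKay and Chen \cite{MLMC} argued that $k\ge n$ is the typical situation for a small device in a dense network. They analyzed the sphericity detector in this situation, with unknown channel and noise power, both for equal-power multiplexed streams and for distributed PUs of unequal powers. They noted that an optimal receiver would in principle have to estimate $k$ first. They also noted that, as $k\to\infty$, the superposed signals become indistinguishable from noise. This raises the question of how many signals a blind receiver with $n$ antennas can count.

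If the signals are Gaussian and the channel is an arbitrary matrix, all values $k\ge n$ give the same family of distributions. Known ways around this use a calibrated array geometry \cite{Pal}, non-Gaussian signals \cite{DeLathauwer}, or known signal and noise powers \cite{Gao}. Under rich scattering, the shape of the eigenvalue distribution also carries information. Free deconvolution \cite{Ryan} and Stieltjes transform methods \cite{Couillet} exploit it when all dimensions grow proportionally, but these works give no converse.

The closest impossibility results come from probability theory. A directly observed $n\times n$ Wishart matrix with $k$ degrees of freedom is close to a Gaussian matrix in total variation exactly when $k\gg n^3$ \cite{BDER,JiangLi}, and its density undergoes further transitions at $k\asymp n^{r/(r-2)}$ \cite{Chetelat}. Bounds for distinguishing $k$ from $k+1$ are given in \cite{Eldan,BDER}, and \cite{BDER} raises the problem of estimating $k$. A noiseless product of $n\times k$ and $k\times m$ Gaussian matrices is close to Gaussian when $k\gg nm$ \cite{LiWoodruff}. These results do not give the estimation error with finitely many samples and unknown noise. For that, one must compare two mixture distributions which may both be far from Gaussian.

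In this paper we carry out this comparison for Gaussian signals in independent and identically distributed (IID) Rayleigh fading. We let $n\to\infty$, with any number $m\ge n$ of samples and any signal-to-noise ratio (SNR). Write $\rho={\rm SNR}/(1+{\rm SNR})$. For \emph{equal powers} and $k\ge16n$, counting with vanishing relative error is possible if and only if
\begin{align}\notag
k\ll\min\{n^3,(\rho^2nm)^{3/4}\}.
\end{align}
Thus, at fixed SNR, $n$ samples already allow $o(n^{3/2})$ signals to be counted, and no sensing time takes the limit beyond $n^3$. When also $k/n\to\infty$, we obtain the exact local minimax error, an estimator that attains it, and the optimal receiver operating characteristic (ROC) for deciding between two nearby loads. For \emph{unequal powers} in a known interval of fixed dynamic range, with $k/n\to\infty$, we obtain the limiting minimax relative error between the consecutive terms of an infinite sequence of thresholds. In that case only $n^{1+o(1)}$ signals can be counted consistently, however small the dynamic range.

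Several of our tools are borrowed. The statistics are cycle sums of the kind used in \cite{Kong,BDER}. The duality between polynomial approximation and moment matching is used as in \cite{Lepski,WuYang}, and the passage from the Cram\'er--Rao inequality to a minimax bound follows \cite{Hodges}. The main new ingredient is the Fisher information bound of Proposition \ref{prop:info}. It represents a score partly by Hermite polynomials of the samples and partly by matrix Laguerre polynomials \cite{FK} of the channel, and then optimizes the split in the spirit of Stam's inequality \cite{Stam}.

\section{Problem Statement}

The SU observes the $n\times m$ matrix
\begin{align}\label{eq:model}
\mb X=\mb H\,{\rm diag}(\sqrt{p_1},\ldots,\sqrt{p_k})\,\mb S+\mb N ,
\end{align}
where $\mb H\in\mathbb C^{n\times k}$ is the channel, $\mb S\in\mathbb C^{k\times m}$ contains the symbols, $p_u>0$ is the average received power of signal $u$, and $\mb N$ is noise of variance $N_0\ge0$. We assume $m\ge n$ throughout. The SU does not know $\mb H$, $\mb S$, $k$, $N_0$ or the powers. Probabilities refer to $\mb H$, $\mb S$ and $\mb N$ jointly. An estimator $\tilde k$ is a measurable function of $\mb X$, and it is \emph{consistent} if $\tilde k/k\to1$ in probability.

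In the \emph{Gaussian model}, all entries of $\mb H$, $\mb S$ and $\mb N$ are independent. Those of $\mb H$ and $\mb S$ are $\mathcal{CN}(0,1)$, and those of $\mb N$ are $\mathcal{CN}(0,N_0)$. Our converses are for this model. Our error bounds need only the following assumption, which covers the usual constellations.

\emph{Assumption 1:} The entries of $\mb H$, $\mb S$ and $\mb N$ are independent with mean zero. They satisfy $\E|H_{iu}|^2=\E|S_{uj}|^2=1$, $\E|N_{ij}|^2=N_0$ and $\E H_{iu}^2=\E N_{ij}^2=0$. The moments $\E|H_{iu}|^4$ and $\E|S_{uj}|^4$ are at most a fixed constant $\mu$.

We choose units in which the total received power is one, so that
\begin{align}\notag
\rho=\sum_u p_u\in(0,1],\qquad N_0=1-\rho .
\end{align}
Our estimators do not use this normalization, and our converses hold even if the SU knows the total power. Define
\begin{align}\label{eq:tau}
q_r=\sum_u p_u^r,\qquad p=\max_u p_u,\qquad v=\frac1m+q_2,\qquad \tau^2=\frac{np^2}{v}.
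\end{align}
The two terms of $v$ reflect the two sources of fluctuation in the sample covariance matrix: sampling and fading.

All limits are taken as $n\to\infty$, with the other parameters depending on $n$ in any way allowed by the hypotheses. The resulting statements are therefore uniform in these parameters. We write $a\ll b$ for $a/b\to0$, $\TV$ for the total variation distance, and $\Phi$ for the standard Gaussian distribution function. The constant $C$ may change from line to line.

\subsection{Critical Loads}

If all powers equal $\rho/k$, then
\begin{align}\label{eq:taueq}
\tau^{-2}=\frac kn+\frac{k^2}{\rho^2nm}.
\end{align}
As we will see, the relative accuracy with which $q_r$ can be measured is governed by $k\tau^r$. Define the critical loads
\begin{align}\label{eq:kr}
k_2=\rho^2nm,\qquad k_r=\min\left\{n^{\frac r{r-2}},\ (\rho^2nm)^{\frac r{2r-2}}\right\},\quad r\ge3 .
\end{align}
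Since $\tau^2$ is within a factor two of $\min\{n/k,\rho^2nm/k^2\}$, for each fixed $r\ge2$ we have
\begin{align}\label{eq:equiv}
k\tau^r\to\infty\iff k\ll k_r,\qquad\qquad k\tau^r\to0\iff k\gg k_r .
\end{align}

\section{Moments and Fisher Information}

In this section we give the two estimates on which all later results rest.

\subsection{Moments of the Cycle Statistics}

For $r\ge2$, let $Q_r$ be the average of
\begin{align}\label{eq:cycle}
\prod_{a=1}^r X_{i_aj_a}\overline{X_{i_{a+1}j_a}},\qquad i_{r+1}=i_1,
\end{align}
over all ordered choices of distinct rows $i_1,\ldots,i_r$ and distinct columns $j_1,\ldots,j_r$. Reversing a cycle conjugates (\ref{eq:cycle}), so $Q_r$ is real. By inclusion--exclusion over coinciding indices, $Q_2$ and $Q_3$ can be computed in $O(n^2m)$ operations.

\begin{proposition}\label{prop:moments}
Let Assumption 1 hold, with $r\ge2$, $n\ge2r$ and $\tau\le1$. Then
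\begin{align}\label{eq:var}
\E Q_r=q_r,\qquad \Var Q_r\le C\,(v/n)^r ,
\end{align}
where $C$ depends only on $r$ and $\mu$. If the powers are equal and $k/n\to\infty$, then
\begin{align}\label{eq:var3}
\Var Q_3=(3+o(1))\,(v/n)^3 .
\end{align}
\end{proposition}
\begin{proof}
See Appendix \ref{app:moments}.
\end{proof}

Thus every power sum of order at least two has an unbiased estimator that does not involve $N_0$.

\subsection{Fisher Information}\label{sec:info}

In order to differentiate with respect to the number of signals, we extend the Gaussian model to real multiplicities. Let $\mathcal S\subset(0,1]$ be a finite set containing $1$. For $s\in\mathcal S$, let $\mb W_s$ be independent $n\times n$ complex Wishart matrices with identity scale and real degrees of freedom $\kappa_s\ge n$. Given
\begin{align}\notag
\mb R=N_0\mb I_n+p\sum_{s\in\mathcal S}s\,\mb W_s,\qquad N_0=1-p\sum_s s\kappa_s\ge0,
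\end{align}
let the columns of $\mb X$ be IID $\mathcal{CN}(\mb 0,\mb R)$. Put $q_2=p^2\sum_s s^2\kappa_s$, and define $v$ and $\tau$ by (\ref{eq:tau}). For integer $\kappa_s$, this is the Gaussian model with $\kappa_s$ signals of power $sp$.

For $\mb T\in\mathbb C^{n\times m}$, let $e_{\mb T}(\mb X)=\exp(2{\rm i}\,{\rm Re}\Tr\mb T^\dagger\mb X)$ and $\mb Y=p\,\mb T\mb T^\dagger$. With $\etr(\cdot)=e^{\Tr(\cdot)}$, the characteristic function of $\mb X$ is
\begin{align}\label{eq:cf}
\varphi(\mb T)=\E\etr(-\mb R\mb T\mb T^\dagger)=\etr(-N_0\mb T\mb T^\dagger)\prod_{s}\det(\mb I_n+s\mb Y)^{-\kappa_s}.
\end{align}
Along a smooth path of parameters, the derivative of $\ln\varphi$ therefore has the form $\Tr F(\mb Y)$ for a scalar function $F$.

\begin{definition}
For a function $F$ on $[0,\infty)$, let $\|F\|$ be the infimum of $(\E|g|^2)^{1/2}$ over the random variables $g$, jointly distributed with $\mb X$, such that
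\begin{align}\label{eq:rep}
\E[g\,e_{\mb T}(\mb X)]=\varphi(\mb T)\Tr F(\mb Y)\qquad\text{for all }\mb T .
\end{align}
\end{definition}

We may always replace $g$ by $\E[g|\mb X]$, so $\|\cdot\|$ obeys the triangle inequality. When $F$ arises from a path, $\|F\|^2$ plays the role of the Fisher information, in the following sense.

\begin{lemma}\label{lem:CR}
Consider a continuously differentiable path of parameters, $t\in[t_0,t_1]$, with laws $P_t$. Suppose that $\partial_t\ln\varphi=\Tr F_t(\mb Y)$ and that $\|F_t\|\le I$ under $P_t$ for all $t$. Then every bounded measurable real function $h(\mb X)$ satisfies
\begin{align}\label{eq:CR}
|\E_{t_1}h-\E_{t_0}h|\le I\int_{t_0}^{t_1}(\Var_t h)^{1/2}\,{\rm d}t .
\end{align}
In particular, $\TV(P_{t_0},P_{t_1})\le I(t_1-t_0)/2$.
\end{lemma}
\begin{proof}
Let $g$ satisfy (\ref{eq:rep}) at time $t$. Taking $\mb T=\mb 0$ gives $\E g=0$. If $h$ is a real trigonometric polynomial, then $\partial_t\E_th=\E[gh]$, and (\ref{eq:CR}) follows from the Cauchy--Schwarz inequality. By uniqueness of Fourier transforms, such $h$ are dense in the real $L^2$ space of the finite measure $P_{t_0}+P_{t_1}+\int P_t\,{\rm d}t$. Both sides of (\ref{eq:CR}) are continuous on that space. For the last claim, take $h$ to be an indicator function.
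\end{proof}

\begin{proposition}\label{prop:info}
Write $b=y/(1+y)$.

(a) Let $r\ge2$ be an integer and $\varepsilon>0$. Suppose that $\kappa_1\ge8n$, $\kappa_1\ge\varepsilon\sum_s\kappa_s$ and $n\ge n_0(r)$. Let $F$ be a linear combination of the functions
\begin{align}\notag
y^ib^j\quad(i,j\ge0,\ 1\le i+j\le3)\qquad\text{and}\qquad\ln(1+sy)\quad(0<s\le1),
\end{align}
with coefficients whose moduli sum to at most one. If $F(y)=O(y^r)$ as $y\to0$, then $\|F\|\le C\tau^r$, where $C$ depends only on $r$ and $\varepsilon$.

(b) Let $\mathcal S=\{1\}$ and $\kappa_1/n\to\infty$. Then the function
\begin{align}\label{eq:F0}
F_0(y)=\frac{y+b}2-\ln(1+y)=\frac{y^3}6+O(y^4)
\end{align}
satisfies $\|F_0\|^2\le(1+o(1))\,\tau^6/12$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:info}.
\end{proof}

Note that Proposition \ref{prop:info} does not require the law of $\mb X$ to be close to that of pure noise, and that it allows $N_0=0$.

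\section{Asymptotic Analysis}

\subsection{Equal Powers}

Suppose that all $k$ signals have the same unknown power $\rho/k$, as for spatially multiplexed streams. Then $k=q_2^3/q_3^2$. We thus define the estimator and the error scale\footnote{We set $\hat k=0$ if $Q_3=0$.}
\begin{align}\label{eq:khat}
\hat k=\frac{Q_2^3}{Q_3^2},\qquad\qquad\sigma^2=\frac{12}{\tau^6}=12\left(\frac kn+\frac{k^2}{\rho^2nm}\right)^3 .
\end{align}
The estimator is invariant to the scale of $\mb X$. By (\ref{eq:equiv}), $\sigma\ll k$ if and only if $k\ll k_3=\min\{n^3,(\rho^2nm)^{3/4}\}$.

\begin{theorem}\label{thm:ach}
Let Assumption 1 hold, with equal powers and $n\le k\ll k_3$. Then $\hat k-k=O_P(\sigma)$, so $\hat k$ is consistent. If also $k/n\to\infty$, then for every $L>0$,
\begin{align}\label{eq:upper}
\limsup\ \E\min\left\{\frac{(\hat k-k)^2}{\sigma^2},L^2\right\}\le1 .
\end{align}
\end{theorem}
\begin{proof}
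See Appendix \ref{app:equal}.
\end{proof}

For the converse, we compare the given configuration with others that have fewer but stronger signals and a higher noise floor. For $j\le k$, let $P_j$ be the law of $\mb X$ in the Gaussian model with
\begin{align}\label{eq:family}
j\text{ signals, each of power }\frac{\rho}{\sqrt{jk}},\qquad N_0=1-\rho\sqrt{j/k}.
\end{align}
All these configurations have the same total power and the same $q_2$.

\begin{theorem}\label{thm:conv}
(a) There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $k\ge16n$ and $k/2\le j\le k$,
\begin{align}\label{eq:TV}
\TV(P_j,P_k)\le C\,\frac{k-j}\sigma .
\end{align}
Consequently, if $k\ge16n$ and $k/k_3$ does not tend to zero, there is a sequence $j\in[k/2,k]$ such that no estimator is consistent under both $P_j$ and $P_k$.

(b) If $n\ll k\ll k_3$, then for every estimator $\tilde k$ and every $L>0$,
\begin{align}\label{eq:lower}
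\liminf\ \max_{j\in\mathbb Z,\ k-L\sigma\le j\le k}\ \E_j\min\left\{\frac{(\tilde k-j)^2}{\sigma^2},L^2\right\}\ge\left(\frac L{L+2}\right)^2 .
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:equal}.
\end{proof}

Over the window in (\ref{eq:lower}), the error scale changes only by a factor $1+o(1)$. Letting $L\to\infty$ in (\ref{eq:upper}) and (\ref{eq:lower}) thus shows that $\sigma^2$ is the local asymptotic minimax squared error, and that $\hat k$ attains it.

\begin{remark}[Detection versus counting]
For $k\ge8n$, multiply all powers by $t\in[0,1]$ while keeping the total power fixed. By (\ref{eq:cf}), $F_t=(k/t)(y-b)$ for $t>0$, and the derivative vanishes at $t=0$. Proposition \ref{prop:info}(a) with $r=2$ gives $\|F_t\|\le Cknmp^2$. Hence $P_k$ is within total variation $Ck_2/k$ of pure noise. This quantifies the observation in \cite{MLMC}, and agrees with the noiseless threshold in \cite{LiWoodruff}. On the other hand, by Proposition \ref{prop:moments}, $Q_2$ separates $P_k$ from pure noise when $k\ll k_2$. For $k\ge16n$ and $k_3\ll k\ll k_2$, the signals can therefore be detected but not counted.
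\end{remark}

\begin{remark}[Signal power]
The same threshold $k_3$ governs blind estimation of the total signal power. Under the hypotheses of Theorem \ref{thm:ach}, $Q_2^2/Q_3$ estimates it with vanishing relative error. The converse of Theorem \ref{thm:conv}(a) applies too, because the signal power in (\ref{eq:family}) is $\rho\sqrt{j/k}$.
\end{remark}

\subsection{Gaussian Convergence and the Optimal ROC}

The variance (\ref{eq:var3}) and the information bound of Proposition \ref{prop:info}(b) meet with asymptotic equality in the Cram\'er--Rao inequality. This forces a Gaussian limit.

\begin{theorem}\label{thm:clt}
Consider the Gaussian model with equal powers and $n\ll k\ll k_3$. Then
\begin{align}\notag
\frac{\hat k-k}\sigma\overset{d}{\to}\mathcal N(0,1).
\end{align}
Further, let $\alpha\in(0,1)$ and $(k-j)/\sigma\to t\in(0,\infty)$. Among all tests of $P_k$ against $P_j$ with false alarm probability at most $\alpha+o(1)$, the largest limiting detection probability is
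\begin{align}\label{eq:roc}
\Phi\left(t+\Phi^{-1}(\alpha)\right).
\end{align}
It is attained by rejecting when $\hat k<k+\sigma\Phi^{-1}(\alpha)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

\subsection{Unequal Powers}

For spatially distributed PUs, power control can only confine the received powers to an interval. Fix a dynamic range $D>1$. Given $k$ and $p$ with $kp\le1$, let $\mathcal C$ be the class of configurations of total power one with
\begin{align}\notag
k'\in\left[\frac k{2D^2},\,k\right]\text{ signals, all of power in }[p/D,\,p].
\end{align}
The SU knows $\mathcal C$ and must estimate $k'$. In this subsection $\rho=kp$, and $\tau$ and $k_r$ are given by (\ref{eq:taueq}) and (\ref{eq:kr}).

\begin{definition}
For $r\ge2$, let
\begin{align}\label{eq:Er}
E_r(D)=\min_{c_2,\ldots,c_r\in\mathbb R}\ \max_{1/D\le x\le1}\left|1-\sum_{\ell=2}^rc_\ell x^\ell\right| .
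\end{align}
\end{definition}

Clearly $E_r(D)>0$. Also $E_r(D)\to0$ as $r\to\infty$, by the Weierstrass theorem applied to $x^{-2}$. Chebyshev's alternation criterion gives
\begin{align}\notag
E_2(D)=\frac{D^2-1}{D^2+1},\qquad E_3(D)=\frac{A-1}{A+1}\quad\text{with}\quad A=\frac{4(D^2+D+1)^3}{27D^2(D+1)^2}.
\end{align}

\begin{theorem}\label{thm:stair}
Fix $D>1$ and $r\ge2$, and let $k/n\to\infty$.

(a) Let Assumption 1 hold and $k\ll k_r$. With the minimizing coefficients in (\ref{eq:Er}), put $\hat k_r=\sum_{\ell=2}^rc_\ell Q_\ell/p^\ell$. Then for every $\delta>E_r(D)$,
\begin{align}\notag
\sup_{\mathcal C}\Pr\left(|\hat k_r/k'-1|>\delta\right)\to0 .
\end{align}

(b) Consider the Gaussian model with $k\gg k_{r+1}$. Then for every $\delta\in(0,E_r(D))$ and every estimator $\tilde k$,
\begin{align}\notag
\liminf\ \sup_{\mathcal C}\Pr\left(|\tilde k/k'-1|>\delta\right)\ge\frac12 .
\end{align}
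\end{theorem}
\begin{proof}
See Appendix \ref{app:stair}.
\end{proof}

The limiting minimax relative error is therefore exactly $E_r(D)$ throughout the range $k_{r+1}\ll k\ll k_r$. Within this range, more samples or a higher SNR do not lower it.

\begin{corollary}\label{cor:unequal}
In the Gaussian model with fixed $D>1$ and $k/n\to\infty$, an estimator that is consistent uniformly over $\mathcal C$ exists if and only if
\begin{align}\label{eq:cond}
k=n^{1+o(1)}\qquad\text{and}\qquad\rho^2m\ge n^{1-o(1)} .
\end{align}
\end{corollary}
\begin{proof}
By (\ref{eq:taueq}), condition (\ref{eq:cond}) is equivalent to $\ln(1/\tau)=o(\ln k)$, and hence to $k\tau^r\to\infty$ for every $r$. If it holds, use Theorem \ref{thm:stair}(a) with $r\to\infty$ sufficiently slowly. If it fails, some $k\tau^r$ is bounded along a subsequence. Since $\tau\to0$, we have $k\tau^{r+1}\to0$ along that subsequence, and Theorem \ref{thm:stair}(b) applies.
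\end{proof}

\section{Threshold and Array Design}

We now turn the results into design rules. We begin with the setting of Theorem \ref{thm:clt}.

The scale $\sigma$ can itself be estimated blindly. The empirical power $\hat P=\Tr(\mb X\mb X^\dagger)/(nm)$ tends to one in probability, as do $Q_2/q_2$ and $\hat k/k$. Since $\tau^{-2}=(k/n)(1+1/(mq_2))$, the scale-invariant statistic
\begin{align}\notag
\hat\sigma^2=12\left(\frac{\hat k}n\right)^3\left(1+\frac{\hat P^2}{mQ_2}\right)^3
\end{align}
satisfies $\hat\sigma/\sigma\to1$ in probability. Hence $\hat k\pm\hat\sigma\,\Phi^{-1}(1-\alpha/2)$ is a confidence interval of asymptotic level $1-\alpha$. To decide whether the load has fallen below a nominal value $k$, the SU can compare $\hat k$ with $k+\hat\sigma\,\Phi^{-1}(\alpha)$. This attains (\ref{eq:roc}) without knowledge of the SNR.

Next, let $\epsilon$ be a small target for the relative error $\sigma/k$. By (\ref{eq:khat}), $\sigma\le\epsilon k$ is equivalent to
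\begin{align}\notag
n>\left(\frac{12k}{\epsilon^2}\right)^{1/3}\qquad\text{and}\qquad m\ge\frac k{\rho^2}\left[n\left(\frac{\epsilon^2}{12k}\right)^{1/3}-1\right]^{-1}.
\end{align}
The first condition cannot be traded for sensing time. Once $m\gg k/\rho^2$, the error is dominated by the single channel realization.

With imperfect power control, Theorem \ref{thm:stair} applies instead. Take $m=n$, a fixed SNR and a known 3~dB power interval, so that $D=2$. The limiting minimax relative error is $E_2(2)=0.6$ for $n^{3/2}\ll k\ll n^2$. It drops to $E_3(2)\approx0.17$ for $n^{4/3}\ll k\ll n^{3/2}$.

\section{Conclusion}

The limits of blind signal counting have been determined for Gaussian signals in IID Rayleigh fading when the signals outnumber the antennas. For equal powers and $k\ge16n$, the threshold is $\min\{n^3,(\rho^2nm)^{3/4}\}$. Below it, and for $k/n\to\infty$, a ratio of two cycle statistics is asymptotically Gaussian and efficient. For powers in a fixed dynamic range and $k/n\to\infty$, the error is a staircase of polynomial approximation constants. Two questions are not settled here. One is the exact constant when $k/n$ stays bounded. The other is how much a receiver can gain by exploiting a particular non-Gaussian constellation.

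\appendices

\section{Proof of Proposition \ref{prop:moments}}\label{app:moments}

View an index choice in (\ref{eq:cycle}) as a simple cycle $\Gamma$ of length $2r$ in the complete bipartite graph on rows and columns, and denote the product by $w(\Gamma)$. Expand each entry as $X_{ij}=N_{ij}+\sum_u\sqrt{p_u}H_{iu}S_{uj}$. A term of the expansion gives each edge a label, either ``noise'' or a signal $u$. Its mean is zero if some variable occurs exactly once. For a single cycle, this forces all edges to carry the same signal label. Hence $\E w(\Gamma)=q_r$.

\emph{Pieces.} The variance of $Q_r$ is the average of $\Cov(w(\Gamma),w(\Gamma'))$ over all pairs of cycles. Classify the pairs by the pattern of coincidences between their indices. The number of patterns depends only on $r$. A pattern with $\alpha$ shared rows and $\beta$ shared columns accounts for a fraction $(1+O(1/n))\,n^{-\alpha}m^{-\beta}$ of the pairs. Disjoint cycles give independent products, so we may assume that the multigraph $\mathcal G$ formed by the $4r$ edges is connected.

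Fix a labeling of $\mathcal G$ and partition its edges into \emph{pieces}. A piece is a connected component of the edges with a given signal label, or a maximal set of parallel noise edges. Different pieces involve independent variables. If the labeling contributes to the covariance, no piece has a vertex of degree one. All degrees in $\mathcal G$ are $2$ or $4$, so every piece then has even degrees. As $\mathcal G$ is bipartite, every piece also has an even number of edges. Moreover, the partition is not $\{\Gamma,\Gamma'\}$, for in that case the two factors are independent.

Suppose there are $d$ pieces with two edges and $c$ larger pieces, and put $e=2r-d-2c\ge0$. We claim that
\begin{align}\label{eq:graph}
d\le2\beta,\qquad c+d\le\alpha+\beta .
\end{align}
Each two-edge piece meets a shared column, and a column meets at most two such pieces. This gives the first inequality. For the second, the pieces are linearly independent in the binary cycle space of $\mathcal G$, which has dimension $4r-(4r-\alpha-\beta)+1=\alpha+\beta+1$. If they formed a basis, $\Gamma$ and $\Gamma'$ would each be a union of pieces. Being simple cycles, they would each be a single piece, and this case has been excluded.

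\emph{The general bound.} Each entry of $\mb H$ or $\mb S$ occurs at most four times in a term, and each noise entry at most twice. Up to a factor depending on $r$ and $\mu$, the sum over the label of a two-edge piece is therefore at most $N_0+\rho=1$. For a piece with $2\ell\ge4$ edges, it is at most $q_\ell\le q_2p^{\ell-2}$. Put $\gamma=q_2/v$, so that $1-\gamma=1/(mv)$. A given pattern and partition contribute at most a constant times
\begin{align}\label{eq:weight}
n^{-\alpha}m^{-\beta}q_2^c\,p^e=\left(\frac vn\right)^r\tau^e\,\gamma^c(1-\gamma)^{d/2}\left(\frac nm\right)^{\beta-d/2}n^{c+d-\alpha-\beta}.
\end{align}
By (\ref{eq:graph}), every factor after the first is at most one. This proves (\ref{eq:var}).

\emph{The constant for $r=3$.} With equal powers and $k/n\to\infty$, we have $\tau^2\le n/k\to0$ and $\gamma^2n/m\le nq_2\le n/k\to0$. If $\beta>d/2$ then $c\ge1$, since $c=0$ gives $d/2=r\ge\beta$. Hence (\ref{eq:weight}) is $o((v/n)^3)$ unless
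\begin{align}\notag
e=0,\qquad\beta=d/2,\qquad c+d=\alpha+\beta .
\end{align}
These equalities give $\alpha=3$, so the two cycles pass through the same three rows. Each pair of rows is joined by one column of $\Gamma$ and one column of $\Gamma'$. Either these two columns coincide and carry two pieces of two edges, or both are unshared and their four edges form one piece.

Three of the six ways of matching the rows reverse the orientation. Their terms contain a factor $\E H_{iu}^2$ or $\E N_{ij}^2$, and so vanish. In the other three, each variable occurs once with and once without conjugation, and the product of the two means is zero. The sum over labels then equals $(1+O(1/k))\,q_2^{3-\beta}$. The error accounts for the rule that adjacent pieces cannot have the same signal label. The total is
\begin{align}\notag
(3+o(1))\,n^{-3}\sum_{\beta=0}^3\binom3\beta m^{-\beta}q_2^{3-\beta}=(3+o(1))\left(\frac vn\right)^3,
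\end{align}
which proves (\ref{eq:var3}).

\section{Proof of Proposition \ref{prop:info}}\label{app:info}

\subsection{Preliminaries}

A homogeneous polynomial of degree $a$ in the entries of an $n\times n$ matrix can be written as $\chi(\mb A)=\Tr(\mb M\mb A^{\otimes a})$. Here $\mb M$ is an operator on $(\mathbb C^n)^{\otimes a}$ that commutes with the permutations $\pi$ of the factors. Such operators are spanned over $\mathbb C$ by the powers $\mb Z^{\otimes a}$ of small Hermitian matrices.

Let $\mb J_x=\sum_\pi x^{{\rm cyc}(\pi)}\pi$, where ${\rm cyc}(\pi)$ is the number of cycles. On the Schur--Weyl component indexed by a partition $\lambda$ of $a$ with at most $n$ rows, $\mb J_x$ acts as the scalar $(x)_\lambda=\prod_{(i,j)\in\lambda}(x+j-i)$. For $x\ge n$ this is positive and at most $(x)_a=x(x+1)\cdots(x+a-1)$. The term of degree $a$ in $\det(\mb I_n-\mb A)^{-x}$ is $\Tr(\mb J_x\mb A^{\otimes a})/a!$.

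Let $\mb G$ ($n\times n$) and $\mb G_1,\mb G_2$ ($n\times m$) be independent with IID $\mathcal{CN}(0,1)$ entries. For an integer $K\ge3n$, let $\mb U$ be the $n\times n$ corner of an independent $K\times K$ Haar unitary matrix. Wick's formula and the Weingarten formula \cite{Collins} give
\begin{align}
\E|\chi(\mb G)|^2&=a!\Tr(\mb M\mb M^\dagger),\label{eq:n1}\\
\E|\chi(\mb G_1\mb G_2^\dagger)|^2&=a!\Tr(\mb J_m\mb M\mb M^\dagger),\label{eq:n2}\\
\E|\chi(\mb U)|^2&=a!\Tr(\mb J_K^{-1}\mb M\mb M^\dagger).\label{eq:n3}
\end{align}
In each case, polynomials of different degrees are orthogonal, by invariance under multiplication by a phase.

Let $\mb W$ be an $n\times n$ Wishart matrix with $K$ degrees of freedom. In its joint eigenvalue density, bound each factor $(\lambda_i-\lambda_{\min})^2$ by $\lambda_i^2$ and integrate out the other eigenvalues. This shows that $\lambda_{\min}(\mb W)$ has density at most $\binom K{n-1}x^{K-n}/(K-n)!$. Hence $\Pr(\lambda_{\min}(\mb W)\le tK)\le(Ct)^{K-n+1}$, and for each fixed $a>0$,
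\begin{align}\label{eq:lmin}
\E\left(K/\lambda_{\min}(\mb W)\right)^a\le C_a\qquad\text{for }n\ge n_0(a).
\end{align}
We also use the standard fact that $\lambda_{\min}(\mb W)/K\to1$ in probability when $K/n\to\infty$.

\subsection{Representation Through the Samples}

Fix $\mb R\succ0$, and let $\mb X$ have IID $\mathcal{CN}(\mb 0,\mb R)$ columns. We construct a linear map $\chi\mapsto\Lambda[\chi]$ into polynomials of $(\mb X,\overline{\mb X})$ such that different degrees have orthogonal images and, for $\chi$ homogeneous of degree $a$,
\begin{align}
\E[\Lambda[\chi]\,e_{\mb T}(\mb X)]&=\chi(\mb T\mb T^\dagger)\etr(-\mb R\mb T\mb T^\dagger),\label{eq:H1}\\
\E|\Lambda[\chi]|^2&\le(m)_a\,\lambda_{\min}(\mb R)^{-2a}\,\E|\chi(\mb G)|^2 .\label{eq:H2}
\end{align}

First let $\mb R=\mb I_n$. Each monomial $\mb T^\nu\overline{\mb T}^{\nu'}$, multiplied by $\etr(-\mb T\mb T^\dagger)$, is the transform of a complex Hermite polynomial times a unimodular constant. These Hermite polynomials are orthogonal, with squared norms $\nu!\,\nu'!$. The monomials $\mb G_1^\nu\overline{\mb G}_2^{\nu'}$ have the same Gram matrix. Expanding $\chi(\mb T\mb T^\dagger)$ in monomials thus defines $\Lambda[\chi]$ with (\ref{eq:H1}) and $\E|\Lambda[\chi]|^2=\E|\chi(\mb G_1\mb G_2^\dagger)|^2$. Then (\ref{eq:H2}) follows from (\ref{eq:n1}) and (\ref{eq:n2}).

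For general $\mb R$, apply this construction to $\mb R^{-1/2}\mb X$ and to the polynomial $\mb A\mapsto\chi(\mb R^{-1/2}\mb A\mb R^{-1/2})$. The substitution multiplies the Frobenius norm of $\mb M$ by at most $\lambda_{\min}(\mb R)^{-a}$.

\subsection{Representation Through the Channel}

For $\mb Y\succeq0$, put $\mb B=\mb Y(\mb I_n+\mb Y)^{-1}$. We construct a linear map $\chi\mapsto\Xi[\chi]$ into polynomials of $\mb W$, which does not increase the degree, such that
\begin{align}\label{eq:L1}
\E[\Xi[\chi]\etr(-\mb Y\mb W)]=\chi(\mb B)\det(\mb I_n+\mb Y)^{-K},\qquad\E|\Xi[\chi]|^2=\E|\chi(\mb U)|^2 .
\end{align}
This is a form of the Laguerre expansion in \cite{FK}, and we include its short derivation.

For small Hermitian $\mb Z$, let
\begin{align}\notag
\ell_{\mb Z}=\det(\mb I_n-\mb Z)^{-K}\etr\left(-\mb W\mb Z(\mb I_n-\mb Z)^{-1}\right)=\sum_{a\ge0}\frac1{a!}\Tr(\mb L_a\mb Z^{\otimes a}).
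\end{align}
Here $\mb L_a$ is Hermitian, commutes with the permutations, and is a polynomial of degree $a$ in $\mb W$. The Wishart Laplace transform gives
\begin{align}\notag
\E[\ell_{\mb Z}\etr(-\mb Y\mb W)]=\det(\mb I_n+\mb Y)^{-K}\det(\mb I_n-\mb Z\mb B)^{-K},\qquad\E[\ell_{\mb Z}\ell_{\mb Z'}]=\det(\mb I_n-\mb Z\mb Z')^{-K}.
\end{align}
Comparing Taylor coefficients, we obtain
\begin{align}\notag
\E[\mb L_a\etr(-\mb Y\mb W)]&=\det(\mb I_n+\mb Y)^{-K}\,\mb J_K\mb B^{\otimes a},\\ \notag
\E[\Tr(\mb L_a\mb M)\Tr(\mb L_a\mb M')]&=a!\Tr(\mb J_K\mb M\mb M'),
\end{align}
for $\mb M,\mb M'$ commuting with the permutations, and terms with different $a$ are orthogonal. By (\ref{eq:n3}), the choice $\Xi[\chi]=\Tr(\mb M\mb J_K^{-1}\mb L_a)$ satisfies (\ref{eq:L1}).

\subsection{Combining the Two Representations}

Return to the model of Section \ref{sec:info}. If $K\le\kappa_1-n$, we may write $\mb R=p\mb W+\mb R'$ with $\mb R'\succeq0$ independent of $\mb W$. Let $\Psi(\mb Y_1,\mb Y_2)=\sum_i\chi_i(\mb Y_1)\chi_i'(\mb Y_2)$ be a polynomial in two matrices, and let $\Psi_a$ be its part of degree $a$ in $\mb Y_1$. Set
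\begin{align}\notag
g=\sum_i\Lambda[\chi_i(p\,\cdot)]\;\Xi[\chi_i'] ,
\end{align}
where $\Lambda$ is formed with the random matrix $\mb R$. Condition on $(\mb W,\mb R')$ and use (\ref{eq:H1}) and (\ref{eq:H2}). Then average over $\mb W$ using (\ref{eq:L1}). This gives
\begin{align}
\E[g\,e_{\mb T}(\mb X)]&=\varphi(\mb T)\,\Psi(\mb Y,\mb B),\label{eq:mix1}\\
\E|g|^2&\le\sum_a(m)_a\,p^{2a}\,\E\left[\lambda_{\min}(\mb R)^{-2a}V_a(\mb W)\right],\label{eq:mix2}
\end{align}
where $V_a(\mb W)=\E_{\mb G}|\Xi[\Psi_a(\mb G,\cdot)]|^2$ is a nonnegative polynomial in $\mb W$ with
\begin{align}\label{eq:mix3}
\E V_a(\mb W)=\E|\Psi_a(\mb G,\mb U)|^2 .
\end{align}
Any $\Psi$ with $\Psi(\mb Y,\mb B)=\Tr F(\mb Y)$ therefore gives a bound on $\|F\|$. Below we also use power series in $\mb Y_2$. The bounds obtained for them show that the variables $g$ of the partial sums converge in $L^2$. Since $\mb 0\preceq\mb B\prec\mb I_n$, the identity (\ref{eq:mix1}) passes to the limit.

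\subsection{Proof of Part (a)}

Take $K=\lfloor(\kappa_1-n)/2\rfloor$, so that $K\ge3n$ and $K\ge\kappa_1/3$. We can arrange that $\mb R'\succeq N_0\mb I_n+p\mb W'$, where $\mb W'$ is an independent copy of $\mb W$. Since $N_0+pK\ge\varepsilon/3$, we have $\lambda_{\min}(\mb R)\ge(\varepsilon/3)\min\{1,\lambda_{\min}(\mb W')/K\}$. By independence and (\ref{eq:lmin}), if $\Psi$ has degree at most $r$ in $\mb Y_1$, then
\begin{align}\label{eq:crude}
\E|g|^2\le C\sum_a(mp^2)^a\,\E|\Psi_a(\mb G,\mb U)|^2 .
\end{align}

Substitute $y=b/(1-b)$ and $\ln(1+sy)=\sum_{\ell\ge1}(1-(1-s)^\ell)b^\ell/\ell$. Because $F=O(y^r)$, we obtain two expansions,
\begin{align}\label{eq:two}
F=\sum_{\ell\ge r}f_\ell\,b^\ell=y^r\sum_{\ell\ge0}f_\ell'\,b^\ell,\qquad|f_\ell|\le\ell^2,\quad|f'_\ell|\le2^r .
\end{align}
For the bound on $f'_\ell$, note that $F/y^r=b^{-r}(1-b)^rF$, and that $(1-b)^ry^ib^j=b^{i+j}(1-b)^{r-i}$ with $r-i\ge-1$.

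\emph{First expansion.} Take $\Psi=\sum_\ell f_\ell\Tr\mb Y_2^\ell$. The trace $\Tr\mb U^\ell$ is the alternating sum of the Schur polynomials $s_\lambda(\mb U)$ over the hooks $\lambda$ of size $\ell$ with at most $n$ rows. By (\ref{eq:n3}), these are orthogonal with squared norms $(n)_\lambda/(K)_\lambda$. Since $(n+x)/(K+x)$ increases with $x$,
\begin{align}\notag
\E|\Tr\mb U^\ell|^2\le\ell\,\frac{(n)_\ell}{(K)_\ell}=\ell\,\E\xi^\ell,\qquad\xi\sim{\rm Beta}(n,K-n).
\end{align}
Hence, evaluating a beta integral,
\begin{align}\label{eq:b1}
\|F\|^2\le C\sum_{\ell\ge r}\ell^5\,\E\xi^\ell\le C\,\E\frac{\xi^r}{(1-\xi)^6}\le C\left(\frac nK\right)^r .
\end{align}

\emph{Second expansion.} Take $\Psi=\sum_\ell f'_\ell\Tr(\mb Y_1^r\mb Y_2^\ell)$. For a fixed matrix $\mb A$, the polynomial $\Tr(\mb G^r\mb A)$ is represented by an operator of squared Frobenius norm $n^{r-1}\|\mb A\|_{\rm F}^2$. Averaging over permutations does not increase this norm, so (\ref{eq:n1}) gives $\E|\Tr(\mb G^r\mb A)|^2\le r!\,n^{r-1}\|\mb A\|_{\rm F}^2$. Horn's singular value inequality gives $\|\mb U^\ell\|_{\rm F}^2\le\Tr(\mb U\mb U^\dagger)^\ell$. Therefore
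\begin{align}\notag
\E|\Psi(\mb G,\mb U)|^2\le Cn^{r-1}\sum_{\ell\ge0}\E\|\mb U^\ell\|_{\rm F}^2\le Cn^{r-1}\,\E\Tr(\mb I_n-\mb U\mb U^\dagger)^{-1}.
\end{align}
The last trace has the law of $n+\Tr(\mb V_1\mb V_2^{-1})$, where $\mb V_1$ and $\mb V_2$ are independent Wishart matrices with $n$ and $K-n$ degrees of freedom. Its mean is $n+n^2/(K-2n)\le2n$. By (\ref{eq:crude}),
\begin{align}\label{eq:b2}
\|F\|^2\le C\,(nmp^2)^r .
\end{align}

Finally, $Kp^2\ge\varepsilon q_2/3$, so
\begin{align}\notag
\min\left\{\frac nK,\ nmp^2\right\}\le\frac{2np^2}{Kp^2+1/m}\le\frac6\varepsilon\,\tau^2 .
\end{align}
Together with (\ref{eq:b1}) and (\ref{eq:b2}), this proves part (a).

\subsection{Proof of Part (b)}

For $w\in[0,1]$, write
\begin{align}\notag
F_0=F_1+F_2,\qquad F_1=\tfrac16\left((1-w)y+wb\right)^3 .
\end{align}
Then $F_2=O(y^4)$, and part (a) gives $\|F_2\|\le C\tau^4$ uniformly in $w$. This is $o(\tau^3)$, since $\tau^2\le n/\kappa_1\to0$.

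For $F_1$, take $K=\lfloor\kappa_1\rfloor-n$ and $\Psi=\frac16\Tr((1-w)\mb Y_1+w\mb Y_2)^3$. Since $p\kappa_1\le1$, we have $N_0+pK\ge K/\kappa_1$, and hence
\begin{align}\notag
\lambda_{\min}(\mb R)\ge\frac K{\kappa_1}\min\left\{1,\frac{\lambda_{\min}(\mb W)}K\right\}.
\end{align}
The right side tends to one in probability. By (\ref{eq:lmin}), the positive part of $\lambda_{\min}(\mb R)^{-2a}-1$ tends to zero in $L^2$ for $a\le3$.

Each $V_a(\mb W)$ is a nonnegative polynomial of degree at most $12$ in Gaussian variables. On Gaussian polynomials of bounded degree, the $L^1$ and $L^2$ norms are equivalent, with constants independent of the dimension \cite{Janson}. The Cauchy--Schwarz inequality thus yields
\begin{align}\notag
\E[\lambda_{\min}(\mb R)^{-2a}V_a]\le(1+o(1))\,\E V_a .
\end{align}

Next, $(m)_a=(1+o(1))m^a$, and $(K)_\lambda=(1+o(1))K^{|\lambda|}$ for $|\lambda|\le3$. Let $\mb G'$ be an independent copy of $\mb G$. From (\ref{eq:mix2}), (\ref{eq:mix3}), (\ref{eq:n1}) and (\ref{eq:n3}),
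\begin{align}\notag
\|F_1\|^2&\le(1+o(1))\sum_{a=0}^3(mp^2)^aK^{a-3}\,\E|\Psi_a(\mb G,\mb G')|^2\\ \notag
&=(1+o(1))\,\E\left|\Psi\left(\sqrt m\,p\,\mb G,\ \mb G'/\sqrt K\right)\right|^2\\ \notag
&=\frac{1+o(1)}{36}\left((1-w)^2mp^2+\frac{w^2}K\right)^3\E|\Tr\mb G^3|^2 .
\end{align}
Wick's formula gives $\E|\Tr\mb G^3|^2=3n^3+3n$. With $w=Kmp^2/(1+Kmp^2)$, the expression in parentheses equals $p^2/(1/m+Kp^2)=(1+o(1))p^2/v$. Hence $\|F_1\|^2\le(1+o(1))\tau^6/12$, as required.

\section{Proofs of Theorems \ref{thm:ach} and \ref{thm:conv}}\label{app:equal}

\subsection{Proof of Theorem \ref{thm:ach}}

Since $k\ge n$, we have $\tau\le1$. By Proposition \ref{prop:moments}, $\delta_r=Q_r/q_r-1$ has mean zero and standard deviation at most $C/(k\tau^r)$. For $r=2,3$ this tends to zero, by (\ref{eq:equiv}). Therefore
\begin{align}\notag
\hat k-k=k\left(\frac{(1+\delta_2)^3}{(1+\delta_3)^2}-1\right)=3k\delta_2-2k\delta_3+o_P(\tau^{-3})=O_P(\sigma).
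\end{align}
If $k/n\to\infty$, then $\tau\to0$ and $k\delta_2=O_P(\tau^{-2})=o_P(\sigma)$. In this case,
\begin{align}\label{eq:Z}
\frac{k-\hat k}\sigma=Z+o_P(1),\qquad Z=\frac{2k\delta_3}\sigma=\frac{Q_3-q_3}{\sqrt3\,(v/n)^{3/2}} .
\end{align}
By (\ref{eq:var3}), $\E Z^2\to1$. The loss in (\ref{eq:upper}) is bounded and Lipschitz, so (\ref{eq:upper}) follows.

\subsection{Proof of Theorem \ref{thm:conv}}

Extend (\ref{eq:family}) to real $\kappa\in[k/2,k]$ by taking $\mathcal S=\{1\}$, $\kappa_1=\kappa$, $p=\sqrt{q_2/\kappa}$ and $N_0=1-\kappa p$. Then $\partial_\kappa p=-p/(2\kappa)$ and $\partial_\kappa N_0=-p/2$. Differentiating (\ref{eq:cf}) gives
\begin{align}\notag
\partial_\kappa\ln\varphi=\Tr\left(\tfrac12\mb Y-\ln(\mb I_n+\mb Y)+\tfrac12\mb Y(\mb I_n+\mb Y)^{-1}\right)=\Tr F_0(\mb Y).
\end{align}
Along this path $v$ is constant, so the value of $\tau^2$ at $\kappa$ is $k/\kappa\le2$ times its value at $k$.

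(a) Since $\kappa\ge8n$, Proposition \ref{prop:info}(a) with $r=3$ gives $\|F_0\|\le C/\sigma$. Lemma \ref{lem:CR} then yields
\begin{align}\label{eq:lip}
\TV(P_\kappa,P_{\kappa'})\le C|\kappa-\kappa'|/\sigma\qquad\text{for all real }\kappa,\kappa'\in[k/2,k],
\end{align}
which includes (\ref{eq:TV}). If $k/k_3$ does not tend to zero, then $k/\sigma$ is bounded along a subsequence. For $j=\lceil(1-\delta)k\rceil$ with a small fixed $\delta>0$, we get $\TV(P_j,P_k)\le1/2$ along it. An estimator consistent under both laws would force this distance to tend to one.

(b) Now $\sigma\to\infty$ and $\sigma\ll k$. Put $\Delta=\lfloor L\sigma\rfloor$. By Proposition \ref{prop:info}(b),
\begin{align}\label{eq:sharp}
\|F_0\|\le\frac{1+o(1)}\sigma\qquad\text{uniformly for }\kappa\in[k-L\sigma,k].
\end{align}
Let $h$ be the point of $[k-\Delta,k]$ nearest to $\tilde k$, and let $s^2$ be the maximum of $\E_j(h-j)^2$ over the integers $j$ in this interval. Then $s^2/\sigma^2$ is at most the maximum in (\ref{eq:lower}). For real $\kappa$ in the interval, (\ref{eq:lip}) gives
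\begin{align}\notag
\Var_\kappa h\le\E_\kappa(h-\lceil\kappa\rceil)^2\le s^2+C\Delta^2/\sigma=s^2+o(\sigma^2).
\end{align}
The bias of $h$ at each endpoint is at most $s$. By Lemma \ref{lem:CR},
\begin{align}\notag
\Delta-2s\le\E_kh-\E_{k-\Delta}h\le(1+o(1))\frac\Delta\sigma\left(s^2+o(\sigma^2)\right)^{1/2}.
\end{align}
Dividing by $\sigma$ gives $L\le(L+2)s/\sigma+o(1)$, which proves (\ref{eq:lower}).

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Fix $L>t$. Let $Z$ be as in (\ref{eq:Z}), centered at the value of $q_3$ under $P_k$, and let $h(\mb X)\in[0,1]$ be any sequence of tests. For $u\in[0,L]$, consider the law of $(Z,h)$ under $P_{k-u\sigma}$.

Along the path (\ref{eq:family}), the third power sum is $q_2^{3/2}\kappa^{-1/2}$. At the integer $\kappa=\lceil k-u\sigma\rceil$, Proposition \ref{prop:moments} therefore shows that $Z$ has mean $u+o(1)$ and variance $1+o(1)$. By (\ref{eq:lip}), rounding changes the law by $o(1)$ in total variation, and the laws are uniformly Lipschitz in $u$. Hence every subsequence has a further subsequence along which they converge weakly, for all $u\in[0,L]$, to laws $\nu_u$ on $\mathbb R\times[0,1]$. Under $\nu_u$, the first coordinate $z$ has mean $u$ and variance at most one.

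By Lemma \ref{lem:CR} and (\ref{eq:sharp}), every bounded continuous $f$ satisfies, for $u_0<u_1$,
\begin{align}\notag
|\nu_{u_1}(f)-\nu_{u_0}(f)|\le\int_{u_0}^{u_1}(\Var_{\nu_u}f)^{1/2}\,{\rm d}u .
\end{align}
Truncation does not increase the variance, so the inequality extends to $z+\eta f$ for real $\eta$. Using $\sqrt{1+x}\le1+x/2$, we obtain
\begin{align}\notag
\eta\left(\nu_{u_1}(f)-\nu_{u_0}(f)\right)\le\eta\int_{u_0}^{u_1}\nu_u\left((z-u)f\right){\rm d}u+O(\eta^2).
\end{align}
Letting $\eta\to0$ from both sides shows that
\begin{align}\notag
\nu_{u_1}(f)-\nu_{u_0}(f)=\int_{u_0}^{u_1}\nu_u\left((z-u)f\right){\rm d}u .
\end{align}
For compactly supported $f$, it follows that $\nu_u(f\,e^{-uz+u^2/2})$ has zero derivative in $u$. Hence
\begin{align}\label{eq:tilt}
{\rm d}\nu_u=e^{uz-u^2/2}\,{\rm d}\nu_0,\qquad0\le u\le L .
\end{align}

Each $\nu_u$ has mass one, so $\nu_0(e^{uz})=e^{u^2/2}$ on an interval. Thus $z$ is standard Gaussian under $\nu_0$. As the subsequence was arbitrary, (\ref{eq:Z}) gives the stated Gaussian limit. If $\nu_0(h)\le\alpha$, then (\ref{eq:tilt}) and the Neyman--Pearson lemma give $\nu_t(h)\le\Phi(t+\Phi^{-1}(\alpha))$. By (\ref{eq:lip}), $\nu_t(h)$ is the limit of $\E_jh$, so (\ref{eq:roc}) is an upper bound. Applying the Gaussian limit under both $P_k$ and $P_j$ shows that the stated test attains it.

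\section{Proof of Theorem \ref{thm:stair}}\label{app:stair}

(a) For a configuration in $\mathcal C$, the quantity $\tau^2$ of (\ref{eq:tau}) is at most $D^2n/k'\to0$, and $v\le1/m+kp^2$. So Proposition \ref{prop:moments} applies. With $\tau$ now given by (\ref{eq:taueq}), it shows that $Q_\ell/p^\ell$ has standard deviation at most $C\tau^{-\ell}\le C\tau^{-r}$ for $\ell\le r$. By (\ref{eq:equiv}), this is $o(k)$. Moreover,
\begin{align}\notag
|\E\hat k_r-k'|=\left|\sum_{u=1}^{k'}\left(\sum_{\ell=2}^rc_\ell\,(p_u/p)^\ell-1\right)\right|\le k'E_r(D).
\end{align}
Chebyshev's inequality completes the proof.

(b) Write $E=E_r(D)$. By the duality theorem for best uniform approximation from a finite-dimensional subspace, there is a finitely supported signed measure $\omega$ on $[1/D,1]$ with
\begin{align}\label{eq:dual}
\sum_s|\omega(s)|=1,\qquad\sum_s\omega(s)=E,\qquad\sum_s\omega(s)s^\ell=0\quad(2\le\ell\le r).
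\end{align}
Let $\mathcal S$ be its support together with the point $1$, and let $\omega^\pm$ be its positive and negative parts. For a small fixed $\eta>0$, put
\begin{align}\notag
M^\pm=\frac{1\pm E}2+\eta|\mathcal S|,\qquad\kappa_s^\pm=\left\lfloor\frac{k\,(\omega^\pm(s)+\eta)}{M^+}\right\rfloor,\quad s\in\mathcal S .
\end{align}
Consider the two configurations of total power one with $\kappa_s^\pm$ signals of power $sp$. Their numbers of signals satisfy $k^\pm\le k$ and $k^\pm/k\to M^\pm/M^+$. Since $E\le E_2(D)$, we have $M^-/M^+\ge(1-E)/(1+E)\ge D^{-2}$. Both configurations therefore belong to $\mathcal C$ for large $n$.

Join them by linear interpolation of the multiplicities, keeping the total power equal to one. Along this path every $\kappa_s$ is at least a fixed fraction of $k$. Hence the hypotheses of Proposition \ref{prop:info}(a) hold for large $n$, and the value of $\tau$ along the path is at most a constant times its value in (\ref{eq:taueq}). By (\ref{eq:cf}), the derivative of $\ln\varphi$ is $\Tr F(\mb Y)$, where
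\begin{align}\notag
F(y)=\sum_s(\kappa_s^+-\kappa_s^-)\left(sy-\ln(1+sy)\right),\qquad\kappa_s^+-\kappa_s^-=\frac{k\,\omega(s)}{M^+}+O(1).
\end{align}
Now $sy-\ln(1+sy)=\sum_{\ell\ge2}(-sy)^\ell/\ell$ for small $y$. By (\ref{eq:dual}), the part of $F$ proportional to $k$ is $O(y^{r+1})$. The part due to rounding is $O(y^2)$ and has bounded coefficients. Proposition \ref{prop:info}(a) and Lemma \ref{lem:CR} show that the total variation distance between the two laws is at most
\begin{align}\notag
C\left(k\tau^{r+1}+\tau^2\right),
\end{align}
which tends to zero by (\ref{eq:equiv}) and $k/n\to\infty$.

Given $\delta<E$, choose $\eta$ so small that $(1+\delta)M^-<(1-\delta)M^+$. For large $n$, no number is within relative error $\delta$ of both $k^+$ and $k^-$. The two failure probabilities of any estimator therefore sum to at least $1-o(1)$, which proves the claim.

\end{document}
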